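\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\vol}{\operatorname{vol}}

\title{On the Separation of Positions at Local Minimisers in Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer encoder tells two positions apart only through the vectors that
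its positional encoding assigns to them. When these vectors are learned, nothing
in the architecture keeps them distinct. The Positional Separation Theorem of
Cirrincione (2026) asserts that they are distinct at global minimisers, when all
other weights are frozen and three hypotheses hold. It gives no bound on their
distance and leaves local minimisers open.

This paper treats all local minimisers, at any depth, with any set of weights
trained jointly. Three questions are answered. First, when can two positions
merge? For almost every corpus they merge at a local minimiser only if no example
responds, to first order, to pulling them apart; under weight decay this
condition is also sufficient. If the examples respond in $r$ independent
directions, the exceptional corpora have codimension at least $r$. For analytic
models on compact parameter sets, the corpora allowing a separation below
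$\varepsilon$ have volume $O(\varepsilon^r)$. Both exponents are attained. Second,
can some positions merge while others stay apart? For an analytic network with a
generic frozen token embedding and a large enough vocabulary, almost every corpus
obeys an all-or-nothing law: at each local minimiser, either all positions are
distinct or the network sees only the sum of its inputs. Third, how large is the
separation? A sharp lower bound is proved for approximate global minimisers,
without genericity assumptions, and is applied to finite samples. Examples show
that exceptional corpora exist even under the three original hypotheses, so the
original statement needs this correction.
\end{abstract}

\section{Introduction}

Unmasked self-attention \citep{vaswani2017} commutes with permutations of the
input \citep{yun2020}. Word order is therefore supplied by a positional matrix
$P\in\R^{n\times d}$, whose rows $p_1,\dots,p_n$ are often learned. If training
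returns $p_i=p_j$, the model cannot know which of two words stood at position $i$
and which at position $j$.

\citet{cirrincione2026} asked whether this can happen. His Positional Separation
Theorem concerns a differentiable coercive loss in which only $P$ varies. Write
$\bar e_i$ for the mean token embedding at position $i$ and $M$ for the
query--key matrix. The theorem asserts that every global minimiser has distinct
rows, provided that for all $i\ne j$:
\begin{enumerate}[label=(H\arabic*),nosep]
\item $\bar e_i\ne\bar e_j$;
\item exchanging positions $i$ and $j$ raises the expected loss;
\item $M$ does not annihilate $\bar e_i-\bar e_j$.
\end{enumerate}
In practice the weights move together with $P$, and optimisation stops at a local
or approximate minimiser. Three questions arise.

\paragraph{When can two positions merge?}
The answer is governed by the \emph{splitting rank}, the number of independent
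directions in which pulling $p_i$ and $p_j$ apart changes the loss of some example
to first order. The Local Separation Theorem (Theorem~\ref{thm:local}) shows that
the corpora admitting a merged local minimiser of splitting rank at least $r$ have
codimension at least $r$, and it bounds the volume of those admitting a nearly
merged one. It uses neither (H1)--(H3) nor coercivity. The Hessian may be singular
and the minimisers need not be isolated.

\paragraph{Can the collapse be partial?}
For one attention head with a non-degenerate value matrix, a condition weaker than
(H3) makes the splitting rank positive wherever two positions merge
(Theorem~\ref{thm:head}). For deep analytic networks, Theorem~\ref{thm:deep} needs
no condition on the weights. With a generic frozen embedding and enough tokens,
the splitting rank is the same for every pair of positions and every $P$, and it
vanishes only for bag-of-words networks.

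\paragraph{How large is the separation?}
Tie $p_i$ to $p_j$, minimise the loss, and compute its gradient $g$ with respect to
$p_i-p_j$. Theorem~\ref{thm:margin} shows that every point within $\delta$ of the
optimal loss satisfies $\norm{p_i-p_j}\ge\norm{g}/\beta-\sqrt{2\delta/\beta}$,
where $\beta$ bounds the curvature in that variable. Corollary~\ref{cor:sample}
bounds the probability that $g$ is small on a finite sample.

\paragraph{Relationship to earlier work.}
The closest result is that of \citet{cirrincione2026}; Table~\ref{tab:compare}
compares the statements. That theorem admits no exceptional corpora, but
Section~\ref{sec:counter} shows that they cannot be avoided. \citet{ziyin2024}
shows that weight decay favours merging parameters whose exchange leaves the loss
invariant, and \citet{fukumizu2000} study critical points with merged hidden
units. Positions differ from hidden units because the loss is invariant only when
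the data are exchanged as well. Which parameter sets contain critical points for
an open set of data is studied for polynomial networks by \citet{shahverdi2025},
under the name of critical exposedness. A version for local minimisers of shallow
monomial networks appears in \citet{monomial2026}.

Several tools are borrowed. The use of Sard's theorem in parametric optimisation
follows \citet{spingarn1979}, and the use of tame geometry to make it quantitative
is in the spirit of \citet{yomdin2004}. The idea that finitely many generic inputs
test an analytic identity for all parameters at once is due to \citet{sontag2002}
and is developed in the finite witness theorem of \citet{amir2023}.
Appendix~\ref{app:witness} proves a version for token sequences that needs about
$2n\sqrt d$ tokens, where a row-by-row use of that theorem needs more than $nd$.

\begin{table}[ht]
\centering\small
\caption{The Positional Separation Theorem and the present results.}
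\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & \citet{cirrincione2026} & This paper\\
\midrule
Trained parameters & $P$ alone & $P$ and any others\\
Points covered & global minimisers & all local minimisers\\
Hypotheses & (H1)--(H3), coercivity & positive splitting rank, generic corpus\\
Converse & none & under weight decay\\
Size of the separation & not bounded & sharp tail exponent, sharp margin\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Hierarchy of contributions.}
Theorem~\ref{thm:local} is the main result. Theorems~\ref{thm:head}
and~\ref{thm:deep} verify its rank condition. Theorem~\ref{thm:margin} is
independent of these and supplies explicit constants. Section~\ref{sec:examples}
shows in what respects the results are optimal.

\section{Background and Notation}

\paragraph{Networks.}
Vectors are rows. For a sequence $t\in\V^n$ over a finite vocabulary, $E(t)$ is the
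$n\times d$ matrix with rows $E(t_k)$. The trained parameters are $w=(\theta,P)$,
where $\theta\in\R^m$ contains everything trained besides $P$. It may contain the
embedding $E$, and $m=0$ is allowed. The network $F_\theta$ maps $\R^{n\times d}$
to a Euclidean space $\mathcal O$. An example $z=(t,y)$, with label in a finite set
$\Y$, has loss
\[
 \ell_z(w)=\ell\bigl(F_\theta(E(t)+P),y\bigr).
\]
A permutation $\sigma$ reorders tokens and rows. It also reorders outputs and
labels in token-level tasks, and fixes them in sequence-level tasks. The
structural assumption is
\begin{equation}\label{eq:equiv}
 F_\theta(\sigma X)=\sigma F_\theta(X),\qquad \ell(\sigma o,\sigma y)=\ell(o,y).
\end{equation}
It holds for unmasked Transformers of any depth whose only positional signal is
$P$. A \texttt{[CLS]} row, if present, is counted as part of the network.

\paragraph{Corpora and losses.}
Fix any set $\Z\subseteq\V^n\times\Y$ of admissible examples. A \emph{corpus} is a
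probability vector $\D$ on $\Z$. Corpora form a simplex of dimension $N=|\Z|-1$,
and ``almost every'' refers to its Lebesgue measure. The objective is
\[
 \Ls_\D(w)=\sum_{z\in\Z}\D(z)\,\ell_z(w)+\mathcal R(w),
\]
where the regulariser $\mathcal R$, possibly zero, is invariant under permutations
of the rows of $P$. The maps $F$, $E$, $\ell$ and $\mathcal R$ are $C^\infty$ jointly
in their real arguments. The model is \emph{analytic} if they are real analytic.
Softmax, GELU, layer normalisation with a positive stabilising constant,
cross-entropy and weight decay are all analytic.

A \emph{second-order point} is a point where $\nabla\Ls_\D=0$ and
$\nabla^2\Ls_\D\succeq0$. Every local minimiser is one.

\paragraph{Splitting coordinates.}
Fix $i\ne j$ and let $\tau$ be their transposition. Replace $(p_i,p_j)$ by
$(p_i+p_j)/2$ and $u=p_i-p_j$, keeping the other coordinates. This linear change
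does not affect which points are second-order. Let $\Delta=\{w:u=0\}$ and
$h_z=\ell_z-\ell_{\tau z}$. Since $E(\tau t)+P=\tau(E(t)+\tau P)$,
equation~\eqref{eq:equiv} gives $\ell_{\tau z}(\theta,P)=\ell_z(\theta,\tau P)$. The
map $P\mapsto\tau P$ only changes the sign of $u$. Hence
\begin{equation}\label{eq:tied}
 h_z=0,\qquad \nabla_u\ell_{\tau z}=-\nabla_u\ell_z,\qquad
 \nabla_u\mathcal R=0\qquad\text{on }\Delta .
\end{equation}

\begin{definition}[Splitting rank]
Let $\Z_\tau=\{z\in\Z:\tau z\in\Z\}$. The splitting rank at $w$ is
\[
 \rho_{ij}(w)=\dim\operatorname{span}\{\nabla_u\ell_z(w):z\in\Z_\tau\}
 \in\{0,\dots,d\}.
\]
\end{definition}

\section{The Local Separation Theorem}

\paragraph{Setup.}
Joint training can produce singular Hessians and continua of minimisers, so the
implicit function theorem is unavailable. The following form of Sard's theorem
replaces it.

\begin{lemma}[Generic solvability of the linearised equations]\label{lem:sard}
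Let $\Phi:\R^a\times\R^N\to\R^b$ be $C^\infty$. At a zero $(x,s)$ of $\Phi$ put
\[
 T(x,s)=\{\dot s\in\R^N: d\Phi_{(x,s)}(\dot x,\dot s)=0\text{ for some }\dot x\}.
\]
For each integer $k\ge0$, the set of $s$ for which some zero $(x,s)$ has
$\dim T(x,s)\le k$ has Hausdorff dimension at most $k$.
\end{lemma}

\begin{proof}
For a subset $I$ of the components of $\Phi$, let $\mathcal M_I$ be the set where
these components vanish and have independent differentials. It is a smooth
submanifold, equal to the whole space when $I$ is empty. At a zero $(x,s)$, choose
$I$ maximal with independent differentials. Then $(x,s)\in\mathcal M_I$ and the
tangent space there is $\ker d\Phi$. So the projection $\mathcal M_I\to\R^N$ has
rank $\dim T(x,s)$ at this point. A $C^\infty$ map sends the set where its rank is
at most $k$ to a set of Hausdorff dimension at most $k$
\citep[Theorem~3.4.3]{federer1969}. There are finitely many $I$.
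\end{proof}

\begin{theorem}[Local Separation Theorem]\label{thm:local}
Fix $i\ne j$ and $1\le r\le N$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The set of corpora $\D$ for which $\Ls_\D$ has a second-order point with
$p_i=p_j$ and $\rho_{ij}\ge r$ has Hausdorff dimension at most $N-r$.
\item Let the model be analytic, and let $K$ be a compact set of parameters with
$\rho_{ij}\ge r$ on $K\cap\Delta$. There is $C<\infty$ such that, for all
$\varepsilon>0$,
\[
 \vol\bigl\{\D:\ \Ls_\D\text{ has a second-order point in $K$ with }
 \norm{p_i-p_j}\le\varepsilon\bigr\}\le C\varepsilon^r .
\]
\end{enumerate}
In particular, for almost every corpus, every local minimiser separates every pair
of positions whose splitting rank is positive.
\end{theorem}

\begin{proof}
For $z\in\Z_\tau$ let $b_z=\mathbf 1_z-\mathbf 1_{\tau z}\in\R^\Z$. This vector is
tangent to the simplex, and adding $s\,b_z$ to $\D$ adds $s\,h_z$ to $\Ls_\D$.

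\emph{Part (a).} Apply Lemma~\ref{lem:sard} to $\Phi(w,\D)=(\nabla\Ls_\D(w),u)$,
with $\D$ ranging over the affine hull of the simplex. Let $(w,\D)$ be a zero with
$H=\nabla^2\Ls_\D(w)\succeq0$ and $\rho_{ij}(w)\ge r$. It suffices to show that
$\dim T(w,\D)\le N-r$.

By \eqref{eq:tied}, $\nabla_uh_z(w)=2\nabla_u\ell_z(w)$. Choose
$z_1,\dots,z_r\in\Z_\tau$ for which these vectors are independent. Then
$b_{z_1},\dots,b_{z_r}$ are independent as well. Suppose that
$\sum_as_ab_{z_a}\in T(w,\D)$, and put $h=\sum_as_ah_{z_a}$. By the definition of
$T$, there is $\dot w$ tangent to $\Delta$ with
\[
 H\dot w+\nabla h(w)=0 .
\]
Since $h$ vanishes on $\Delta$, it follows that
$\langle\dot w,H\dot w\rangle=-\langle\dot w,\nabla h(w)\rangle=0$. Positive
semidefiniteness gives $H\dot w=0$, so $\nabla h(w)=0$. The $u$-component of this
equation forces $s_1=\dots=s_r=0$. Thus $T(w,\D)$ meets an $r$-dimensional subspace
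only at the origin, as required.

\emph{Part (b): reduction to $r$ variables.} For $I=(z_1,\dots,z_r)\in\Z_\tau^r$ let
$h_I=(h_{z_1},\dots,h_{z_r})$ and
\[
 \gamma_I(w)=\min_{\norm{s}=1}\Bigl\|\sum_as_a\nabla_uh_{z_a}(w)\Bigr\|.
\]
The continuous function $\max_I\gamma_I$ is positive on $K\cap\Delta$. By
compactness there are $\gamma,\varepsilon_0>0$ such that $\max_I\gamma_I\ge\gamma$ on
$K\cap\{\norm u\le\varepsilon_0\}$. It is enough to treat
$\varepsilon\le\varepsilon_0$ and a single $I$ for which $\gamma_I$ is somewhere
positive. For such $I$ the vectors $b_{z_a}$ are independent.

Let $K'\supseteq K$ be a closed ball centred at the origin. There are positive
constants $\beta,\Lambda$ such that, on $K'$ and for all corpora,
$\nabla^2\Ls_\D\preceq\beta\,\mathrm{Id}$ and $\norm{h_I}\le\Lambda\norm u$. The
second bound uses $h_I=0$ on $\Delta$. Write $\D=\D_0+\sum_as_ab_{z_a}$, with $\D_0$
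in a fixed complementary affine subspace. Let $B(\D_0,\varepsilon)$ be the set of
$s\in\R^r$ for which $\D$ is a corpus and has a second-order point in $K'$ with
$\norm u\le\varepsilon$ and $\gamma_I\ge\gamma$. Only a bounded set of $\D_0$
contributes. By Fubini's theorem it suffices to prove
$\vol B(\D_0,\varepsilon)=O(\varepsilon^r)$ uniformly in $\D_0$.

\emph{Part (b): the volume estimate.} These sets are defined by analytic functions
on a compact ball, so they form a definable family in the o-minimal structure
$\R_{\mathrm{an}}$. Three standard facts about that structure are used
\citep{dries1996,dries1998}. A definable family of non-empty sets has a definable
selection. A definable map on a subset of $\R^r$ is $C^1$ on an open subset whose
complement in the domain is null. The discrete members of a definable family are
finite, of uniformly bounded size.

Select a second-order point $w(s)$ as above, definably in $(\D_0,\varepsilon,s)$.
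Let $U$ be the largest open subset of $B(\D_0,\varepsilon)$ on which $w$ is $C^1$ in
$s$. It has full measure in $B(\D_0,\varepsilon)$ and depends definably on
$(\D_0,\varepsilon)$. Define $f=h_I\circ w:U\to\R^r$. Differentiating
$\nabla\Ls_\D(w(s))=0$ in a direction $\dot s$ gives
$H\dot w=-\sum_a\dot s_a\nabla h_{z_a}$. Since $0\preceq H\preceq\beta\,\mathrm{Id}$,
\[
 -\langle\dot s,df(\dot s)\rangle=\langle\dot w,H\dot w\rangle
 \ge\frac{\norm{H\dot w}^2}{\beta}\ge\frac{\gamma^2}{\beta}\norm{\dot s}^2 .
\]
All singular values of $df$ are therefore at least $\gamma^2/\beta$. In particular
the fibres of $f$ are discrete, so they have at most $\nu$ points, with $\nu$
independent of $(\D_0,\varepsilon)$. The image of $f$ lies in the ball of radius
$\Lambda\varepsilon$. The area formula yields
\[
 (\gamma^2/\beta)^r\vol U\le\int_U|\det df|\le\nu\,(2\Lambda\varepsilon)^r .
 \qedhere
\]
\end{proof}

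\begin{corollary}[Exact criterion under weight decay]\label{cor:iff}
Let $\Z$ be closed under permutations and let
$\mathcal R=\mathcal R_0(\theta)+\frac\lambda2\norm P_F^2$ with $\lambda>0$. For
almost every corpus, at every second-order point $w$ and for all $i\ne j$,
\[
 p_i=p_j\iff\rho_{ij}(w)=0 .
\]
\end{corollary}

\begin{proof}
The forward implication is Theorem~\ref{thm:local}(a) with $r=1$. For the converse,
stationarity in $u$ reads $\frac\lambda2u=-\sum_z\D(z)\nabla_u\ell_z(w)$, and the
right side vanishes when $\rho_{ij}(w)=0$.
\end{proof}

\begin{corollary}[Limits of training]\label{cor:flow}
Let the model be analytic. For almost every corpus with $\Ls_\D$ coercive, and from
almost every initial point, gradient flow converges to a second-order point that
separates every pair of positive splitting rank.
\end{corollary}

\begin{proof}
Coercivity keeps each trajectory bounded, and a bounded gradient trajectory of an
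analytic function converges to a critical point \citep{lojasiewicz1984}. The initial
points whose limit has a negative Hessian eigenvalue form a null set
\citep{bah2022}. Theorem~\ref{thm:local}(a) applies to all other limits.
\end{proof}

\section{From the Splitting Rank to Full Separation}

Call the task \emph{complete} if $\Z=\V^n\times\Y$ and, for each $o\in\mathcal O$, the
gradients $\nabla_o\ell(o,y)$, $y\in\Y$, span $\mathcal O$. The spanning condition
holds for cross-entropy on centred logits, at token or sequence level. It also holds
for squared loss when the labels affinely span $\mathcal O$.

Let $\partial_vF_\theta(X)$ be the derivative in the direction that adds $v\in\R^d$
to row $i$ and subtracts $v$ from row $j$. By the chain rule,
$\langle\nabla_u\ell_{(t,y)},v\rangle
=\frac12\langle\nabla_o\ell,\partial_vF_\theta(E(t)+P)\rangle$. For a complete task,
therefore,
\begin{equation}\label{eq:rank}
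 \rho_{ij}(w)=d-\dim\{v:\partial_vF_\theta(E(t)+P)=0\text{ for all }t\in\V^n\}.
\end{equation}

\subsection{One attention head}

The head considered by \citet{cirrincione2026} is $F(X)=\softmax(XMX^\top)XW$. Here
the score scaling is absorbed into $M$, and $W$ is the value matrix followed by any
linear readout.

\begin{theorem}[Separation for one head]\label{thm:head}
Let $n\ge3$, let the task be complete, and let each of $E,M,W$ be trained or frozen.
For almost every corpus, the rows of $P$ are pairwise distinct at every second-order
point where
\begin{enumerate}[label=\textup{(N\arabic*)},nosep]
\item $M(E(a)-E(b))^\top\ne0$ for some tokens $a,b$;
\item $\operatorname{rank}W\ge2$, and $(E(a)-E(b))W\ne0$ for some tokens $a,b$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:local}(a), it suffices to show that $p_i=p_j$, $\rho_{ij}=0$ and
(N2) together contradict (N1). For an input $X=E(t)+P$, let $A$ be the attention
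matrix and put
\[
 q_k=x_kM,\qquad \bar x_k=\sum_lA_{kl}x_l,\qquad
 C_k=\sum_lA_{kl}(x_l-\bar x_k)^\top(x_l-\bar x_k).
\]
Differentiating row $k$ of the output with its query held fixed gives
\[
 J_k(v)=(A_{ki}-A_{kj})\,vW
 +(q_kv^\top)\bigl[A_{ki}(x_i-\bar x_k)-A_{kj}(x_j-\bar x_k)\bigr]W .
\]
Only the queries $q_i$ and $q_j$ move. By \eqref{eq:rank}, for every input and
every $v$,
\begin{equation}\label{eq:rows}
 J_k(v)=0\ \ (k\ne i,j),\qquad J_i(v)+vMC_iW=0,\qquad J_j(v)-vMC_jW=0 .
\end{equation}

\emph{All queries vanish.} By (N2), choose $t_i,t_j$ with $(x_i-x_j)W\ne0$. On such
an input, $J_k\equiv0$ implies $q_k=0$. Indeed, the second term of $J_k$ has rank at
most one as a map of $v$, so $\operatorname{rank}W\ge2$ forces $A_{ki}=A_{kj}$. Then
$J_k(v)=A_{ki}(q_kv^\top)(x_i-x_j)W$, and $A_{ki}>0$.

Consequently $(E(a)+p_k)M=0$ for every $k\ne i,j$ and every token $a$. Such a $k$
exists, so $E(a)M$ does not depend on $a$. Hence $q_i=q_j$, and this vector does not
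depend on the input. Rows $i$ and $j$ of $A$ then agree, so $J_i=J_j$ and $C_i=C_j$.
Adding the last two equations in \eqref{eq:rows} gives $J_i\equiv0$, and so
$q_i=q_j=0$.

\emph{The keys do not depend on the token.} Attention is now uniform on every input,
and \eqref{eq:rows} reduces to $MCW=0$, where
$C=\frac1n\sum_lx_l^\top x_l-\bar x^\top\bar x$ and $\bar x=\frac1n\sum_lx_l$. Change
the first two tokens so that $x_1$ and $x_2$ move by embedding differences $\xi$ and
$\xi'$. The mixed second difference of $C$ is
$-(\xi^\top\xi'+\xi'^\top\xi)/n^2$, so
\[
 M(\xi^\top\xi'+\xi'^\top\xi)W=0 .
\]
By bilinearity this holds on the span $\mathcal E$ of all embedding differences.
Taking $\xi'=\xi$ shows that each $\xi\in\mathcal E$ satisfies $M\xi^\top=0$ or
$\xi W=0$. A vector space is not the union of two proper subspaces, and the second
condition defines a proper subspace by (N2). Thus $M\xi^\top=0$ on $\mathcal E$,
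contradicting (N1).
\end{proof}

\begin{remark}[Comparison with H1--H3]
Since $\bar e_i-\bar e_j\in\mathcal E$, condition (H3) for a single pair already
implies (N1). Some condition on the values is needed, because $W=0$ makes the output
independent of $P$.
\end{remark}

\subsection{Arbitrary depth}

Define the \emph{positional rank} of a network by
\[
 r(\theta)=d-\dim\{v:\partial_vF_\theta(X)=0\text{ for all }X\in\R^{n\times d}\}.
\]
By \eqref{eq:equiv}, it does not depend on the pair $i,j$.

\begin{theorem}[All-or-nothing law]\label{thm:deep}
Let the model be analytic and the task complete. Let the embedding $E$ be frozen and
enter only through the input, and suppose that
\begin{equation}\label{eq:vocab}
 |\V|\ge m+n\lceil2\sqrt d\,\rceil+2d .
\end{equation}
For almost every $E\in\R^{|\V|\times d}$ the following hold.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\rho_{ij}(\theta,P)=r(\theta)$ for all $\theta$, all $P$ and all $i\ne j$.
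\item For almost every corpus, at every second-order point, either the rows of $P$
are pairwise distinct or $F_\theta(X)$ is a function of $x_1+\dots+x_n$ alone.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:witness} of Appendix~\ref{app:witness} to
$\Psi((\theta,v),X)=\partial_vF_\theta(X)$, which has $m+d$ parameters, once for each
pair $i,j$. For almost every $E$, the subspace in \eqref{eq:rank} then equals the
subspace defining $r(\theta)$. This is (a).

By Theorem~\ref{thm:local}(a), for almost every corpus a second-order point with two
equal rows has $r(\theta)=0$. Then $F_\theta$ is constant along every direction that
adds a vector to one row and subtracts it from another. These directions span the
matrices whose rows sum to zero, which proves (b).
\end{proof}

\begin{remark}[Interpretation]
In (b), a local minimiser whose output depends on token order for even one input
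separates all $n$ positions. When only $P$ is trained, $m=0$, and the frozen network
may be any analytic Transformer of positional rank $r\ge1$. Both parts of
Theorem~\ref{thm:local} then hold with this $r$, with no further rank condition. The
dimensions of \textsc{bert}\textsubscript{base}, namely $n=512$, $d=768$ and
$|\V|=30{,}522$, satisfy \eqref{eq:vocab} with $m=0$: the right side is $30{,}208$.
\end{remark}

\section{An Explicit Separation Margin}

The next bound needs no genericity and no completeness. Extend $\D$ by zero to
$\V^n\times\Y$.

\begin{theorem}[Separation margin]\label{thm:margin}
Let $\Ls=\Ls_\D$ have finite infimum $\Ls^*$. Let $\bar w$ minimise $\Ls$ on $\Delta$,
and let $\beta>0$ satisfy $\nabla_u^2\Ls\preceq\beta\,\mathrm{Id}$ on
$\Omega=\{w:\Ls(w)\le\Ls(\bar w)\}$. Such $\bar w$ and $\beta$ exist whenever $\Ls$ is
coercive. Put
\begin{equation}\label{eq:g}
 g=\sum_z\D(z)\nabla_u\ell_z(\bar w)
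 =\frac12\sum_z\bigl(\D(z)-\D(\tau z)\bigr)\nabla_u\ell_z(\bar w).
\end{equation}
Then every $w$ with $\Ls(w)\le\Ls^*+\delta$ satisfies
\[
 \norm{p_i-p_j}\ge\frac{\norm g}{\beta}-\sqrt{\frac{2\delta}{\beta}} .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:tied}, both sums in \eqref{eq:g} equal $\nabla_u\Ls(\bar w)$. The first
step is the usual descent inequality,
\begin{equation}\label{eq:descent}
 \norm{\nabla_u\Ls}^2\le2\beta(\Ls-\Ls^*)\quad\text{on }\Omega .
\end{equation}
Start at a point of $\Omega$ with $a=\norm{\nabla_u\Ls}>0$. Move $u$ along a straight
line at unit speed, against this gradient, and let $\varphi(s)$ be the loss at time
$s$. While $\varphi'$ remains negative the path stays in $\Omega$, so
$\varphi'(s)\le-a+\beta s$. This therefore holds up to $s=a/\beta$. By then the loss
has fallen by at least $a^2/(2\beta)$, which proves \eqref{eq:descent}.

The second step is the inequality
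\begin{equation}\label{eq:gap}
 \sqrt{\Ls(\bar w)-\Ls^*}\le\sqrt\delta+\sqrt{\beta/2}\,\norm{p_i-p_j}.
\end{equation}
It is immediate if $\Ls(w)\ge\Ls(\bar w)$. Otherwise, start at $w$ and shrink $u$
linearly to zero. The endpoint is in $\Delta$, so there is a first time at which the
loss equals $\Ls(\bar w)$, and until then the path lies in $\Omega$. For $\eta>0$,
\eqref{eq:descent} bounds the $u$-gradient of $\sqrt{\Ls-\Ls^*+\eta}$ by
$\sqrt{\beta/2}$ on $\Omega$. Integrating along the path and letting $\eta\to0$ gives
\eqref{eq:gap}.

Finally, \eqref{eq:descent} at $\bar w$ shows that the left side of \eqref{eq:gap} is
at least $\norm g/\sqrt{2\beta}$. Rearranging proves the theorem.
\end{proof}

The tied problem depends only on the sums $\D(z)+\D(\tau z)$, whereas $g$ is linear in
the differences $\D(z)-\D(\tau z)$. On a random sample, $g$ is therefore a sum of
conditionally independent terms, although $\bar w$ is fitted to the same sample.

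\begin{corollary}[Finite samples]\label{cor:sample}
Let $\D$ be the empirical distribution of independent draws $z_1,\dots,z_S$ from any
law $Q$. Condition on the unordered pairs $\{z_a,\tau z_a\}$. This determines
$\Ls_\D$ on $\Delta$; suppose it has a minimiser there, and fix one, $\bar w$. Suppose
that for a unit vector $e$ and constants $\gamma,\kappa>0$, at least $k\ge1$ indices
$a$ satisfy
\[
 |\langle\nabla_u\ell_{z_a}(\bar w),e\rangle|\ge\gamma,\qquad
 \kappa\le\frac{Q(z_a)}{Q(z_a)+Q(\tau z_a)}\le1-\kappa .
\]
Then, for an absolute constant $C$ and all $x\ge0$, the conditional probability that
$\norm g\le x$ is at most $C(1+Sx/\gamma)/\sqrt{\kappa k}$.
\end{corollary}

\begin{proof}
By \eqref{eq:tied}, the hypotheses depend only on the unordered pairs. Given these,
the variables $\zeta_a=\langle\nabla_u\ell_{z_a}(\bar w),e\rangle$ are independent and
sum to $S\langle g,e\rangle$. Let $c_a$ be the largest probability that $\zeta_a$ lies
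in a closed interval of length $\gamma$. For each of the $k$ indices, $\zeta_a$ takes
two values at least $2\gamma$ apart, each with probability at least $\kappa$, so
$c_a\le1-\kappa$. The Kolmogorov--Rogozin inequality \citep{esseen1966} states that the
sum lies in any interval of length $\gamma$ with probability at most
$C'(\sum_a(1-c_a))^{-1/2}$, with $C'$ absolute. The interval $[-Sx,Sx]$ is covered by
at most $1+2Sx/\gamma$ such intervals.
\end{proof}

\begin{remark}[Separation by sampling noise]
Suppose that $k$ is proportional to $S$ and that $\gamma,\kappa,\beta$ can be taken
constant. Then, with probability close to one, all global minimisers have
$\norm{p_i-p_j}$ at least a small multiple of $S^{-1/2}$. A permutation-invariant law
$Q$, for which (H1) fails, allows $\kappa=1/2$.
\end{remark}

\section{Exactly Solvable Examples}\label{sec:examples}

\subsection{The exponents and the margin are attained}

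Take $m=0$, $\mathcal R=0$ and $F(X)=X$, a residual attention block with zero value
matrix. Let $\ell(o,y)=\frac12\norm{o-y}_F^2$, let each row of $y$ be zero or a standard
basis vector, and let $\Z=\V^n\times\Y$. The task is complete and $\rho_{ij}=d$. Writing
$\bar y_k$ for the mean label at position $k$,
\[
 \Ls_\D(P)=\Ls^*+\tfrac12\norm{P-P^*}_F^2,\qquad p_k^*=\bar y_k-\bar e_k .
\]
The map $\D\mapsto u^*=p_i^*-p_j^*$ is affine of rank $d$ and vanishes at the uniform
corpus. So the corpora with $u^*=0$ have dimension exactly $N-d$, and those with
$\norm{u^*}\le\varepsilon$ have volume of order $\varepsilon^d$. Both exponents in
Theorem~\ref{thm:local} are attained.

The loss depends on $u$ through $\frac14\norm{u-u^*}^2$, so $\beta=\frac12$ and
$g=-u^*/2$. Theorem~\ref{thm:margin} gives $\norm u\ge\norm{u^*}-2\sqrt\delta$, which is
attained whenever the right side is non-negative.

\subsection{Exceptional corpora exist under H1--H3}\label{sec:counter}

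The statement of (H2) in \citet{cirrincione2026} does not say whether labels move with
the tokens. If they do, or if they are sequence-level labels, \eqref{eq:tied} shows that
the exchange has no effect when $p_i=p_j$. Then (H2) cannot hold at every $P$, and
assuming it at a minimiser already assumes separation. If token-level labels stay in
place, the conclusion of that theorem can fail, as follows.

Take the head of Theorem~\ref{thm:head} with $M=W=\mathrm{Id}$, and any token
distribution satisfying (H1). Then (H3) holds. Use the labels $y=F(E(t))$, squared loss,
and weight decay on $P$. The objective is coercive, and its unique global minimiser is
$P=0$.

To check (H2) there, note that row $k$ of $F(X)$ is $\nabla\phi(x_k)$, where
$\phi(x)=\log\sum_l\exp\langle x,x_l\rangle$. If $x_i\ne x_j$, then $\phi$ is strictly
convex on the line through them, because $\langle x_l,x_i-x_j\rangle$ differs for $l=i$
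and $l=j$. So output rows $i$ and $j$ differ. By (H1) this has positive probability, and
exchanging the two tokens raises the loss from zero to a positive value.

A variant satisfies (H2) at every $P$. Let $F(X)$ be the first column of $X$, that is, a
residual block with $M=\mathrm{Id}$, zero value matrix and a linear readout. Let the
first coordinates of the $E(t_k)$ be independent fair signs, and use a second coordinate
to arrange (H1). Define the labels and the objective as before. Each exchange raises the
loss by exactly $2$ at every $P$, and the unique minimiser is again $P=0$.

The gap in the original proof is its last step, where a sum of vectors is taken to be
non-zero although its terms may cancel.

\subsection{The Hessian condition cannot be dropped}

Let $n=2$, $d=m=1$, $\V=\{0,1,2\}$ and $E(a)=a$. Take sequence-level labels $\pm1$,
squared loss, $\mathcal R=0$ and $\Z=\V^2\times\Y$. Choose even polynomials $\phi,\psi$
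vanishing at $0,1,2$, with $\phi'(1)=\psi'(2)=1$ and $\phi'(2)=\psi'(1)=0$. The model
$F_\theta(X)=(\phi+\theta\psi)(x_1-x_2)$ satisfies \eqref{eq:equiv}.

On $\Delta$ every output is zero, so the loss is constant there. Also $\rho_{12}=1$ on
$\Delta$, and $\nabla_u\Ls_\D=a(\D)+\theta\,b(\D)$ for non-zero linear forms $a,b$. For
almost every corpus, $\theta=-a(\D)/b(\D)$ thus gives a critical point with $p_1=p_2$ and
positive splitting rank. Theorem~\ref{thm:local} does not extend to all critical points.

\section{Discussion and Conclusion}

\paragraph{What has been established.}
On almost every corpus, two positions can merge at a local minimiser only when their
splitting rank is zero. This holds under joint training and at every depth, and the
criterion is exact under weight decay. Zero splitting rank has been excluded for
non-degenerate single heads. Under \eqref{eq:vocab} and a generic frozen embedding, it
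has been identified with the bag-of-words case for deep networks. The codimension, the
tail exponent and the margin are all attained.

\paragraph{Open problems.}
Condition \eqref{eq:vocab} requires more tokens than trained weights. Whether an
all-or-nothing law holds for deep Transformers without it, or with trained embeddings, is
not settled here; in those cases Theorem~\ref{thm:local} gives the pairwise criterion
only. The best dependence on $n$ and $d$ in \eqref{eq:vocab} is also left open.

\paragraph{Limitations.}
The proofs use smoothness and \eqref{eq:equiv}, so they do not cover ReLU networks or
causal masks. The constant in Theorem~\ref{thm:local}(b) is not explicit. That theorem
gives no information about a set $\Z$ containing no example together with its
transposition. For samples of this kind only Theorem~\ref{thm:margin} and
Corollary~\ref{cor:sample} apply, and they concern global and approximately global
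minimisers.

\appendix
\section{Token Sequences as Witnesses for Analytic Identities}\label{app:witness}

Two lemmas complete the proof of Theorem~\ref{thm:deep}. The first is linear algebra. The
second transfers it to analytic maps through Lemma~\ref{lem:sard}. Throughout,
$c=\lceil2\sqrt d\,\rceil$ and $m'\ge0$ is an integer with
\[
 |\V|\ge m'+nc+d .
\]

\subsection{The linear statement}

\begin{lemma}[A free sequence exists]\label{lem:linear}
Let $\Theta:(\R^d)^\V\to\R^{m'}$ and $B_1,\dots,B_n:(\R^d)^\V\to\R^d$ be linear. There is
$t\in\V^n$ such that
\[
 e=(e_a)_{a\in\V}\longmapsto(e_{t_k}+B_ke)_{k=1}^n
\]
maps $\ker\Theta$ onto $\R^{n\times d}$.
\end{lemma}

\begin{proof}
\emph{Removing $\Theta$.} Choose a set $\V_0$ of at most $m'$ tokens such that the vectors
supported on $\V_0$ already give the whole range of $\Theta$. Adjusting the coordinates in
$\V_0$ defines a linear map $(\R^d)^{\V\setminus\V_0}\to\ker\Theta$ that keeps all other
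coordinates. After composing the $B_k$ with it, one may assume $\Theta=0$ and
$|\V|\ge nc+d$.

\emph{Discarding tokens.} For $v\in\R^d$, write $v^{(a)}$ for the functional
$e\mapsto\langle v,e_a\rangle$ and $vB_k$ for $e\mapsto\langle v,B_ke\rangle$. Let
$\mathcal C$ be the span of all the $vB_k$, so that $\dim\mathcal C\le nd$. For
$T\subseteq\V$, let $\mathcal C(T)$ consist of the members of $\mathcal C$ of the form
$\sum_{a\in T}v_a^{(a)}$. For $a\in T$, let $U_a(T)\subseteq\R^d$ be the space of
components $v_a$ that occur in them. By rank--nullity,
\[
 \dim U_a(T)=\dim\mathcal C(T)-\dim\mathcal C(T\setminus\{a\}).
\]
Put $s=\lfloor c/2\rfloor\ge1$, so that $s(c-s)=\lfloor c^2/4\rfloor\ge d$. Start with
$T=\V$, and delete a token with $\dim U_a(T)\ge s$ for as long as one exists. Each deletion
lowers $\dim\mathcal C(T)$ by at least $s$, so there are at most $nd/s\le n(c-s)$
deletions. The final set has $|T|\ge ns+d$, and $U_a=U_a(T)$ has dimension at most $s-1$
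for each $a\in T$.

\emph{Choosing the sequence.} Given $t_1,\dots,t_{k-1}\in T$, let
\[
 \mathcal G_k=\{vB_k:v\in\R^d\}+\sum_{l<k}\{v^{(t_l)}+vB_l:v\in U_{t_l}\}.
\]
Its dimension is at most $d+(k-1)(s-1)$. Call a token $a$ \emph{blocked} if
$v^{(a)}\in\mathcal G_k$ for some $v\ne0$. Such functionals are independent for different
tokens, so at most $\dim\mathcal G_k$ tokens are blocked. The blocked and previously used
tokens together number at most $d+(k-1)s<|T|$. Choose $t_k\in T$ outside them.

\emph{Surjectivity.} If the map were not onto, there would be $v_1,\dots,v_n$, not all
zero, with $\sum_k\bigl(v_k^{(t_k)}+v_kB_k\bigr)=0$. Then
$\sum_kv_k^{(t_k)}\in\mathcal C(T)$. The $t_k$ are distinct, so $v_k\in U_{t_k}$ for every
$k$. For the largest $k$ with $v_k\ne0$, the relation gives $v_k^{(t_k)}\in\mathcal G_k$.
This contradicts the choice of $t_k$.
\end{proof}

\subsection{The analytic statement}

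\begin{lemma}[Witnesses from a generic embedding]\label{lem:witness}
Let $\Psi:\R^{m'}\times\R^{n\times d}\to\R^b$ be real analytic. For almost every
$E\in\R^{|\V|\times d}$, the following implication holds for all $\vartheta$ and all $P$:
\[
 \Psi(\vartheta,E(t)+P)=0\ \text{ for all }t\in\V^n
 \quad\Longrightarrow\quad\Psi(\vartheta,\cdot)\equiv0 .
\]
\end{lemma}

\begin{proof}
Consider families $(\psi_t)_{t\in\V^n}$ in which each $\psi_t$ is a partial derivative in
$X$, of some order at least zero, of a component of $\Psi$. There are countably many
families. For each, apply Lemma~\ref{lem:sard} with $k=|\V|d-1$ to
\[
 \Phi\bigl((\vartheta,P),E\bigr)=\bigl(\psi_t(\vartheta,E(t)+P)\bigr)_{t\in\V^n}.
\]
Outside one null set of embeddings, every zero of every such $\Phi$ has
$T=\R^{|\V|\times d}$.

Take $E$ outside this set, and suppose the implication fails at $(\vartheta,P)$. Some
component of $\Psi(\vartheta,\cdot)$ is not identically zero. By analyticity, it vanishes
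to a finite positive order at each point $E(t)+P$. So for each $t$ it has a partial
derivative $\psi_t$ with $\psi_t=0$ and $\nabla_X\psi_t\ne0$ at $(\vartheta,E(t)+P)$.

Thus $((\vartheta,P),E)$ is a zero of the corresponding $\Phi$. Since $T$ is the whole
space, the linearised equations can be solved for every $\dot E$, and the solution can be
chosen linear in $\dot E$. Write it as $\dot\vartheta=\Theta\dot E$ and
$\dot p_k=B_k\dot E$. For $\dot E\in\ker\Theta$ and every $t$, these equations read
\[
 \bigl\langle\nabla_X\psi_t,\ (\dot E(t_k)+B_k\dot E)_{k=1}^n\bigr\rangle=0 .
\]
For the sequence $t$ supplied by Lemma~\ref{lem:linear}, the second argument ranges over
all of $\R^{n\times d}$. Hence $\nabla_X\psi_t=0$, a contradiction.
\end{proof}

\end{document}
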